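# Pairwise Ranking Fairness and Segregation: The Band Structure of Optimal Multi-Group Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness in bipartite ranking is often extended to multiple protected groups by comparing the groups in pairs. We determine the structure of the most accurate ranking under such a requirement. We work at the population level, assume that the true risks have positive continuous densities on a common compact subinterval of $(0,1)$, and consider orderings that preserve the risk order within each group. For both unsupervised ranking fairness (URF) and xAUC, every optimal ordering consists of finitely many bands. Wherever two groups share a band, their risks (URF) or log-odds (xAUC) differ by one fixed constant. With three or more groups and any fixed positive fairness weight, a generic population, in the sense of Baire, has no optimal ordering with a band containing all groups. Under exact URF parity, generically every band contains at most two groups, however many groups there are. The same holds under exact xAUC parity for three groups, and for any number of groups with sufficiently close risk distributions. In these cases the optimal fair rank leaves at most one bit of uncertainty about the protected attribute.

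## 1 Introduction

Risk scores are used to rank patients, borrowers and defendants, and the rankings can treat protected groups unequally. Two measures of this inequality compare a pair of groups. URF asks whether a random member of either group is equally likely to be ranked first. The xAUC disparity [2] asks whether the positives of each group outrank the negatives of the other equally often.

Cui *et al.* [1] treat the adjustment of a ranking as the choice of a monotone path that interleaves the groups. For $K$ groups they maximize the AUC minus a multiple of the largest pairwise disparity, using a heuristic dynamic program. They also observe that pairwise advantage can be cyclic. Their work leaves open what the optimal ranking looks like.

For two groups the answer is simple: shift one group's score by a constant and sort. For $K$ groups, shifts supply $K-1$ parameters against $\binom K2$ disparities. One might expect the optimum to bend the scores continuously to make up the difference. We show that it generically cuts the groups into pieces and separates them. Under the density assumption of Section 3, our contributions are as follows.

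- We prove that for URF and xAUC, every optimal ordering has finitely many bands, governed by one constant per pair of groups (Theorem 1).
- We show that for $K\ge3$ and any fixed positive fairness weight, generically no band contains all groups (Theorem 2).
- We show that generically a pair attaining the largest disparity never shares a band with a third group. This holds for URF at every positive weight, and for xAUC at positive weights below an explicit threshold (Theorem 3).
- We deduce that under exact parity, the best of *all* scoring functions generically has at most two groups per band. For xAUC this requires sufficiently close risk distributions (Corollary 1).

Section 2 reviews related work and Section 3 formulates the problem. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Works

**Algorithmic fairness.** Optimal fair predictors are known for several tasks. Under demographic parity, optimal classifiers threshold the risk separately in each group [9, 10]. Optimal least-squares regressors transport each group to a Wasserstein barycenter [11, 12], so their output is independent of the group. Our results show that the pairwise analogue of demographic parity can have the opposite effect.

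**Ranking fairness.** Pairwise metrics and training methods appear in [2, 3, 4, 6]. Post-processing methods use logistic transformations [2], dynamic programming [1] or optimal transport [7]. Ferrara *et al.* [8] extend pairwise parity to continuous attributes. Vogel *et al.* [5] show that a score satisfying an AUC-based constraint *may* be unfair at particular thresholds. We show that with multiple groups, optimality generically *forces* the score distributions apart. We know of no earlier description of the optimum under pairwise constraints for three or more groups.

**Nontransitivity and optimal control.** Cyclic advantage among independent variables goes back to Steinhaus and Trybuła [13]; see also [14]. Podobryaev [17] studies it through control theory. Our Lemma 1 adapts the idea behind Goh's second-order condition and its index formulation [15, 16]. The Baire category theorem and differentiability of value functions are standard tools for generic statements, and we use both.

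## 3 Bipartite Ranking Fairness Problem

### 3.1 Notations

Let $X$ be the features, $A\in[K]$ the group and $Y\in\{0,1\}$ the label. The group sizes $\pi_a=\Pr[A=a]>0$ are fixed. The *risk* is $\eta=\Pr[Y=1\mid X,A]$. Write $p_a=\Pr[Y=1\mid A=a]$ and $p=\Pr[Y=1]$.

Fix a nondegenerate compact interval $I\subset(0,1)$. Put $\psi(\eta)=\eta$ for URF and $\psi(\eta)=\log\frac{\eta}{1-\eta}$ for xAUC. Let $y=\psi(\eta)$ and $T=\psi(I)$.

**Standing assumption.** For a fixed integer $k\ge0$, the variable $y$ has in each group $a$ a strictly positive $C^k$ probability density $f_a$ on $T$.

A *population* is such a tuple $f=(f_a)$. It is *homogeneous* if all $f_a$ are equal. We give the set of populations the $C^k$ topology. A property is *generic* if it holds outside a countable union of nowhere dense sets. By Baire's theorem it then holds on a dense set.

Let $\eta_a(v)$ be the risk exceeded by a fraction $v$ of group $a$. This function is strictly decreasing and $C^{k+1}$.

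### 3.2 Disparity Metrics with Multiple Protected Groups

A scoring function, possibly randomized and with ties broken at random, gives each individual a *position* $t\in[0,1]$. This is the fraction of the population ranked above that individual. For independent members $(\eta,t)$ of group $a$ and $(\eta',t')$ of group $b$, put
$$\langle\omega\rangle_{ab}=\mathbb E[\omega(\eta,\eta')\operatorname{sgn}(t'-t)].$$
Then
$$\mathrm{AUC}=\frac12+\frac12\sum_a\langle u_{aa}\rangle_{aa}+\sum_{a<b}\langle u_{ab}\rangle_{ab},\qquad u_{ab}=c_{ab}(\eta-\eta'),\quad c_{ab}=\frac{\pi_a\pi_b}{2p(1-p)}.\tag{1}$$

Let $\mathrm{xAUC}(a,b)$ be the probability that a positive of $a$ precedes a negative of $b$.

**Definition 1 (Signed disparity).** For URF, $D_{ab}=\Pr[t<t']-\Pr[t'<t]$. For xAUC, $D_{ab}=\mathrm{xAUC}(a,b)-\mathrm{xAUC}(b,a)$. Write $\|D\|=\max_{a\ne b}|D_{ab}|$.

In both cases $D_{ab}=\langle\kappa_{ab}\rangle_{ab}$ for a positive kernel. For URF, $\kappa_{ab}=1$. For xAUC,
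$$\kappa_{ab}=\alpha\,\eta(1-\eta')+\beta\,\eta'(1-\eta),\qquad \alpha=\frac1{2p_a(1-p_b)},\quad\beta=\frac1{2p_b(1-p_a)}.$$
The ratio $u_{ab}/\kappa_{ab}$ depends only on $z=y-y'$. We call it the *exchange rate*:
$$r_{ab}(z)=c_{ab}z\quad\text{(URF)},\qquad r_{ab}(z)=c_{ab}\frac{e^z-1}{\alpha e^z+\beta}\quad\text{(xAUC)}.\tag{2}$$
It satisfies $r_{ab}(0)=0$ and $r_{ab}'>0$.

### 3.3 Problem Formulation

The following is the population version of the lattice path in [1].

**Definition 2 (Cross-group ordering).** An *ordering* is a continuous nondecreasing path $x:[0,1]\to[0,1]^K$ with $\sum_a\pi_ax_a(t)=t$. The individuals before position $t$ are, in each group $a$, the fraction $x_a(t)$ with the highest risk.

Other continuous monotone paths from $\mathbf 0$ to $\mathbf 1$ are reparametrized to this form. Group $a$ *moves* on an interval if $x_a$ is not constant there. Write $y_a(t)=\psi(\eta_a(x_a(t)))$.

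As in [1], an ordering is *optimal* if it maximizes
$$J_\lambda=\mathrm{AUC}-\lambda\|D\|.$$
For $\lambda=\infty$ this means maximizing the AUC under *exact parity*, $D=0$. An ordering is *efficient* if no ordering with the same matrix $D$ has a larger AUC. Optimal orderings are efficient, as are the optimizers under any other penalty or constraint on $D$. Put
$$\lambda_0(f)=\min_{a\ne b}\Pr[A=a\mid Y=1]\Pr[A=b\mid Y=0].$$

**Proposition 1.** *Optimal orderings exist for both metrics and all $\lambda\in(0,\infty]$. For URF, and for xAUC with $\lambda<\lambda_0(f)$, they are exactly the rankings that maximize $J_\lambda$ over all scoring functions.*

## 4 Optimal Orderings

### 4.1 Fair Ranking with Two Protected Groups

A *shift rule* sorts all individuals by decreasing $y-\theta_A$, for constants $\theta_1,\dots,\theta_K$. With two groups it is the unique maximizer of $\mathrm{AUC}-r_{12}(\theta_1-\theta_2)D_{12}$, because by (2) it orders every cross-group pair in the more profitable way. As the shift varies, $D_{12}$ takes every value in $[-1,1]$. Hence every efficient two-group ordering is a shift rule.

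### 4.2 Fair Ranking with Multiple Protected Groups

**Definition 3 (Band).** A *band* is an interval of positions of positive length on which each $x_a$ is either strictly increasing or constant. It *contains* the groups of the first kind.

**Theorem 1.** *For either metric, every efficient ordering has the following properties.*

1. *The interval $[0,1]$ splits into finitely many bands.*
2. *For each pair $a,b$ there is a constant $\theta_{ab}$ such that $y_a(t)-y_b(t)=\theta_{ab}$ throughout every band containing both.*
3. *If some band contains all $K$ groups, the ordering is a shift rule.*

Three groups can therefore share a band only if $\theta_{ab}+\theta_{bc}+\theta_{ca}=0$. The next two theorems give conditions under which such sharing is exceptional.

**Theorem 2.** *Fix $K\ge3$, either metric, and $\lambda\in(0,\infty]$. For a generic population, no optimal ordering has a band containing all $K$ groups.*

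In particular, for three groups every band generically contains at most two.

**Theorem 3.** *Fix $K\ge3$ and $\lambda\in(0,\infty]$. For URF consider all populations, and for xAUC those with $\lambda<\lambda_0(f)$. For a generic such population, in every optimal ordering, two groups with $|D_{ab}|=\|D\|$ never share a band with a third group.*

Under exact parity every pair satisfies $|D_{ab}|=\|D\|$. This leads to the main consequence.

**Corollary 1.** *Let $K\ge3$. For URF take a generic population. For xAUC take a generic population in a suitable open neighborhood of the homogeneous populations. Then every scoring function of maximal AUC subject to exact parity ranks the population in finitely many bands, each containing at most two groups. In particular,*
$$H(A\mid t)\le1\text{ bit}.$$
*Along any sequence of such populations converging to a homogeneous one, the number of bands tends to infinity.*

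For example, take $K$ equally large groups with nearly identical risk distributions. The risk allows one to guess the group with probability close to $1/K$. Generically, the optimal fair rank allows one to guess it with probability at least $1/2$.

## 5 Discussion

### 5.1 An Explicit Example

Consider exact URF parity and rescale $T$ to $[-1,1]$. Let $P_2,P_3$ be the Legendre polynomials, and take the densities
$$\tfrac12,\qquad\tfrac12(1+\delta P_2),\qquad\tfrac12(1+\delta P_3),\qquad 0<\delta<1.$$
Sorting by risk gives $D_{12}=D_{13}=0$ and $D_{23}=-\delta^2/35$. The equations $D_{12}=D_{13}=0$ force all shifts to be equal, so no shift rule is fair. By Theorem 1, no optimal ordering has a band containing all three groups, however small $\delta$ is.

### 5.2 Score Adjustment and Ordering Adjustment

Suppose the risks are adjusted by continuous strictly increasing maps, one per group, and exact parity holds. The ranges of these maps overlap pairwise in intervals, so they have a common interior point. This gives a band containing all groups. By Theorem 2, for $K\ge3$ every such adjustment is generically suboptimal. This supports the proposal of [1] to adjust the ordering directly. It also shows that the optimum uses the added freedom to separate groups.

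### 5.3 Limitations

The theorems concern exact optimizers at the population level. They give no lower bound on the AUC gained by separating groups, and that gain can be small. For xAUC with $K\ge4$, we have not proved the two-group bound outside the ranges stated in Theorem 3 and Corollary 1.

## 6 Conclusion

For regular risk distributions, optimal orderings under pairwise URF or xAUC requirements are finite concatenations of shift rules on subsets of the groups. With three or more groups these subsets are generically proper, and in the settings of Corollary 1 they have at most two elements. An application that needs groups to be mixed along the ranking should impose that requirement explicitly.

## Appendix

Regard each kernel $\omega$ as a $C^1$ function of the two quantiles, and put $\Omega(v,v')=\int_0^v\omega(s,v')\,ds$. For an ordering and $a\ne b$,
$$\langle\omega\rangle_{ab}=2\int\Omega(x_a,x_b)\,dx_b-\iint\omega.\tag{3}$$
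The within-group terms in (1) do not depend on the ordering. Thus the AUC and $D$ are jointly continuous in the population and the path, and changes on disjoint parts of a path have additive effects.

### A. Proof of Proposition 1

The orderings form a compact set in the uniform norm, so existence only requires one ordering with $D=0$. Cut each group in two: at its median for URF, and where its true and false positive rates sum to one for xAUC. List the upper parts in the order $1,\dots,K$, then the lower parts in the order $K,\dots,1$. For $a<b$, group $b$ lies between the two parts of $a$, so $D_{ab}=0$.

Now take any scoring function. Keep each group's distribution of positions, and reassign these positions in order of risk. The result is an ordering. The positives of each group become stochastically earlier and the negatives later. No $\mathrm{xAUC}(a,b)$ decreases, and a within-group AUC strictly increases unless all groups were already sorted.

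The URF disparities do not change. For xAUC, $\|D\|$ increases by at most the sum of the cross-group xAUC increments, while the AUC increases by at least $\lambda_0$ times that sum plus the within-group gain. So $J_\lambda$ strictly increases unless the ranking was already an ordering. ∎

### B. Local Exchanges

Put $n=2K+3$. A *$\mu$-ladder* for $a,b$ is a sequence of $2n$ disjoint closed intervals, in increasing order, on which alternately $x_a$ and $x_b$ increase by at least $\mu>0$. Its *span* is the smallest interval containing it.

**Lemma 1.** *There is a constant $C$, depending only on $K,\pi,I$ and a lower bound for the densities, with the following property. Let $W$ be an interval of length $\ell\le1/C$ on which only groups in $S$ move, and let $t_0\in\overline W$. Suppose $W$ contains a $\mu$-ladder for each pair in $S$, with disjoint spans. Let $B$ be skew-symmetric, supported on $S\times S$, with $\|B\|\le\mu^2/C$. Then the path can be changed within these spans so that $D$ changes by exactly $B$ and*
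$$\Big|\Delta\mathrm{AUC}-\sum_{a<b}r_{ab}\big(y_a(t_0)-y_b(t_0)\big)B_{ab}\Big|\le C\ell\|B\|.$$

*Proof.* Let $v$ be continuous and vanish outside $W$, with $x+v$ nondecreasing. Write $|v|$ for its total variation and $x^\sigma=x+\sigma v$. Integration by parts in (3) gives
$$\frac d{d\sigma}\langle\omega\rangle_{ab}=2\int\omega(x^\sigma)\,(v_a\,dx_b^\sigma-v_b\,dx_a^\sigma).$$
On $W$ we have $\omega(x^\sigma)-\omega(x)=O(|v|)$ and $\omega(x^\sigma)-\omega(x(t_0))=O(\ell)$. Integrating over $\sigma\in[0,1]$,
$$\Delta\langle\omega\rangle_{ab}=2\int\omega(x)(v_a\,dx_b-v_b\,dx_a)+\omega(x(t_0))\,Q_{ab}+O(\ell|v|^2),\tag{4}$$
where $Q_{ab}=\int(v_a\,dv_b-v_b\,dv_a)$.

Fix a pair $a,b$ and its ladder. Let $F_i$ be the distribution function of $dx_a$ restricted to the $i$-th interval of $a$, normalized to mass one. Define $\tilde F_j$ likewise for $b$. Set $v_a=\sum z_iF_i$ and $v_b=\sum\tilde z_j\tilde F_j$, and leave the other groups unchanged. The path stays monotone if all coefficients are at most $\mu$ in absolute value. We have
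$$Q_{ab}=z^\top G\tilde z,\qquad G_{ij}=1\ \ (i\le j),\quad G_{ij}=-1\ \ (i>j),$$
and $Q$ vanishes for every other pair. Subtracting consecutive rows shows that $G$ is invertible.

Require $\sum z_i=0$, and require that $v_a$ contribute nothing to the linear term in (4), both for the AUC and for each $D_{ad}$. These conditions define a subspace $Z$ of codimension at most $K+1$. Define $\tilde Z$ likewise. Since $n>2(K+1)$, some nonzero $\tilde z\in\tilde Z$ has $z:=G\tilde z\in Z$. Then $Q_{ab}=|G\tilde z|^2>0$. Rescale so that $Q_{ab}=1/\kappa_{ab}(x(t_0))$. Both vectors now have norm $O(1)$, independently of $\ell$ and $\mu$.

For each pair $e$ and a real parameter $s_e$, use the vectors $\sqrt{|s_e|}\,z$ and $\operatorname{sgn}(s_e)\sqrt{|s_e|}\,\tilde z$ on the ladder of $e$. Disparities involving a group outside $S$ do not change. On the pairs in $S$, (4) gives
$$\Delta D=s+R(s),\qquad\Delta\mathrm{AUC}=\sum_er_es_e+O(\ell\|s\|).$$
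Here the rates are taken at $t_0$, and $R$ is continuous with $\|R(s)\|=O(\ell\|s\|)$. For large $C$, the map $s\mapsto B-R(s)$ is defined on the ball of radius $2\|B\|$ and sends it into itself. Brouwer's theorem gives a fixed point, which is the required change. ∎

### C. Proof of Theorem 1

A *germ* $g$ is a position $t_g$ together with a side, left or right, inside $[0,1]$. Its neighborhoods are the open intervals adjacent to $t_g$ on that side. Let $S(g)$ be the set of groups that move in every neighborhood of $g$. In a small enough neighborhood only these groups move.

Every such neighborhood contains the ladders required by Lemma 1, for some $\mu>0$: choose the intervals one at a time, successively closer to $t_g$. So Lemma 1 applies at $g$ with $\ell$ arbitrarily small.

**Step 1: one constant per pair.** Suppose $a,b$ belong to both $S(g)$ and $S(g')$, with different values of $y_a-y_b$ at $t_g$ and $t_{g'}$. The two exchange rates then differ. Raise $D_{ab}$ slightly at the germ with the higher rate, and lower it equally at the other. For small $\ell$ this increases the AUC and preserves $D$, contradicting efficiency. Call the common value $\theta_{ab}$. This proves part 2.

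**Step 2: local sorting.** Fix a germ $g$. For $a\in S=S(g)$ put $\xi_a(t)=y_a(t)-y_a(t_g)$. Let $W$ be any open interval on which only groups in $S$ move. We claim that for $s\in W$,
$$\text{if $a$ moves in $W$ before $s$ and $b$ moves in $W$ after $s$, then }\xi_a(s)\ge\xi_b(s).\tag{5}$$

Suppose not. Choose a level slightly above $\xi_a(s)$, and let $t\in W$ be the last position at which $\xi_a$ takes this level. Then $a$ moves immediately after $t$, and $\xi_b(t)>\xi_a(t)$. Replace $b$ by a group maximizing $\xi_b(t)$ among those that move in $W$ after $t$.

By Step 1, $b$ does not move immediately after $t$. Let $t'>t$ be the last position with $x_b(t')=x_b(t)$. Take the next mass $m$ of group $b$, which lies just after $t'$, and promote it to position $t$. This changes $D$ by $O(m)$, on pairs in $S$ only. By (2),
$$\Delta\mathrm{AUC}-\sum_{d\in S\setminus\{b\}}r_{bd}(\theta_{bd})\Delta D_{bd}=2m\sum_{d\in S\setminus\{b\}}\int_t^{t'}\kappa_{bd}\,\big[r_{bd}(y_b(t)-y_d)-r_{bd}(\theta_{bd})\big]dx_d+o(m).$$
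Each bracket has the sign of $\xi_b(t)-\xi_d$. It is nonnegative for every group moving in $[t,t']$, and positive for $d=a$. So the right side is at least $cm$ for some $c>0$ and all small $m$.

Since $b\in S(g)$ does not move on $[t,t']$, small neighborhoods of $g$ avoid this interval. Fix ladders in such a neighborhood. For small $m$ they also avoid the modified part of the path. Lemma 1 then restores $D$ exactly and leaves a gain of at least $cm-O(\ell m)$. This is positive for small $\ell$, a contradiction. So (5) holds.

**Step 3: conclusion.** Take $W$ to be a small neighborhood of $g$. For $s\in W$ close enough to $t_g$, every group in $S$ moves in $W$ both before and after $s$. By (5), all $\xi_a(s)$ are equal. Some group moves on every interval, so all groups in $S$ are strictly increasing there. Thus every germ has a neighborhood that is a band, and compactness gives part 1.

If a band contains all groups, take $g$ inside it and $W=(0,1)$. Then (5) says that the whole population is sorted by $y-y_A(t_g)$. This proves part 3. ∎

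### D. Perturbing the Population

The *rule* of an ordering is the curve $(y_a(t))_a$ in $T^K$, up to reparametrization. It specifies the order of the types $(a,y)$, so it can be applied to any population.

A *frame* consists of a set $S$ of at least two groups, a vector $\vartheta\in\mathbb Q^S$, and a nondegenerate closed interval $U$ with rational endpoints. With $\rho=|U|/(100K^2)$, we require $U+\vartheta_d+[-\rho,\rho]\subset T$ for $d\in S$.

A rule *crosses* the frame with shifts $\theta$, where $|\theta_d-\vartheta_d|\le\rho$, if it contains the following segment: $y_d=\xi+\theta_d$ for $d\in S$ as $\xi$ runs over $U$, with all other coordinates constant. There are countably many frames. A rule having a band with group set $S$, $|S|\ge2$, crosses a frame with that set. Crossing a given frame is preserved under uniform limits.

Let $U^{(j)}$ be $U$ shortened by $j\rho$ at both ends. Put $T_d=U^{(4)}+\vartheta_d$ for $d\in S$, and $T_d=\emptyset$ otherwise. The *head* of the segment is the part with $\xi>\max U-3\rho$. On the head, $y_d\notin T_d$ for all $d$.

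Put $q_a=f_a$ for URF and $q_a=f_a/(1+e^y)$ for xAUC. Relative to $q_a(y)q_b(y')\,dy\,dy'$, the kernels of $D_{ab}$ and of the AUC are
$$1,\ \ c_{ab}(y-y')\quad\text{(URF)},\qquad\alpha e^y+\beta e^{y'},\ \ c_{ab}(e^y-e^{y'})\quad\text{(xAUC)}.\tag{6}$$

**Lemma 2.** *Fix a frame and a population in which each $q_d$ is a polynomial on $T_d$. Orient each pair $e=(a,b)$ in $S$, and let $\varphi_e$ be either $1$ or $1/r_e'$. For small $h=(h_e)$ there is a continuous family of populations $f^h$, with $f^0=f$ and unchanged base rates, that differs from $f$ only inside the intervals $T_d$. For every rule crossing the frame with shifts $\theta$, passing from $f$ to $f^h$ gives*
$$\Delta D_e=h_e\varphi_e(\theta_e),\qquad\Delta\mathrm{AUC}=\sum_eh_e\chi_e(\theta_e)+\varepsilon(h),$$
*and leaves all other disparities unchanged. Here $\theta_e=\theta_a-\theta_b$, $\chi_e'=r_e\varphi_e'$, and $\varepsilon$ is continuous. The functions $\chi_e,\varepsilon$ do not depend on the rule. The same perturbation and formulas remain valid if $f$ is changed slightly outside the $T_d$ with the coefficients in (6) fixed.*

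*Proof.* Let $m$ bound the degrees of the polynomials. Let $\mathcal E$ be the space of functions $P(y)+e^y\tilde P(y)$, where $P,\tilde P$ are polynomials of degree at most $m+2$. Its elements are analytic. Hence a smooth function supported in any given interval can have arbitrarily prescribed integrals against a basis of $\mathcal E$.

Inside $U^{(6)}$, choose intervals of length $10\rho$ separated by gaps of $10\rho$. Give each pair $e=(a,b)$ four consecutive ones, $U_1>U_2>U_3>U_4$. We will add $\sqrt{|h_e|}\,g$ to $q_a$ and $\operatorname{sgn}(h_e)\sqrt{|h_e|}\,\tilde g$ to $q_b$. Both functions are smooth and orthogonal to $\mathcal E$, with
$$\operatorname{supp}g\subset(U_1\cup U_2\cup U_3)+\vartheta_a,\qquad\operatorname{supp}\tilde g\subset(U_2\cup U_4)+\vartheta_b.$$
Orthogonality preserves total masses and base rates.

*Linear terms.* Let $y\in U^{(6)}+\vartheta_a$. For $d\in S$, including $d=a$, the type $(a,y)$ precedes $(d,y')$ exactly when $y'<y-\theta_a+\theta_d$. This threshold lies in $T_d$. For $d\notin S$ the comparison does not depend on $y$. In either case, integrating a signed kernel from (6) against $q_d(y')$ gives a function of $y$ belonging to $\mathcal E$. So all terms linear in $g$ vanish, and likewise for $\tilde g$.

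*Quadratic terms.* Perturbations belonging to different pairs occupy separate stretches of the segment. Their comparison sign is constant, so their interaction vanishes by orthogonality. Interactions of a perturbation with itself affect only the within-group AUC, and they sum to $\varepsilon(h)$.

It remains to consider $g$ with $\tilde g$. For a kernel $\omega$ from (6), their interaction is $h_eL_\omega(\theta_e)$, where
$$L_\omega(z)=-2\iint_{y<y'+z}\omega\,g(y)\tilde g(y')\,dy\,dy',\qquad L_\omega'(z)=-2\int\omega(y'+z,y')\,g(y'+z)\tilde g(y')\,dy'.$$
Let $L$ and $\chi_e$ denote this function for the disparity and AUC kernels. By (2), $\chi_e'=r_eL'$. We must arrange that $L=\varphi_e$ for $|z-\vartheta_a+\vartheta_b|\le2\rho$.

For these $z$, the parts supported on $U_1+\vartheta_a$ and $U_4+\vartheta_b$ do not enter $L$. We choose them last, to obtain orthogonality to $\mathcal E$. On $U_2+\vartheta_b$, let $\tilde g$ be a nonzero nonnegative bump supported in the middle $2\rho$.

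If $\varphi_e$ is constant, take $g=0$ on $U_2+\vartheta_a$, so that $L'=0$. Otherwise the metric is xAUC, and (2) shows that $\varphi_e'$ is a multiple of $(\alpha e^z+\beta)(\alpha-\beta e^{-z})$. Take $g=A_1+A_2e^{-y}$ on the middle $8\rho$ of $U_2+\vartheta_a$. Then, integrating over the bump,
$$L'(z)=-2(\alpha e^z+\beta)\Big(A_1\int e^{y'}\tilde g+A_2e^{-z}\int\tilde g\Big),$$
and suitable $A_1,A_2$ give $L'=\varphi_e'$. In both cases, a multiple of a bump on $U_3+\vartheta_a$ adds any desired constant to $L$. ∎

### E. Proof of Theorem 2

Suppose an optimal ordering has a band containing all groups. By Theorem 1 it is a shift rule with some shifts $\theta$. If $\lambda<\infty$, Lemma 1 with $S=[K]$ shows that the vector $(r_{ab}(\theta_a-\theta_b))_{a<b}$ is a subgradient of $\lambda\|\cdot\|$ at $D$. Hence either $D=0$, or $\lambda<\infty$ and
$$\sum_{a<b}|r_{ab}(\theta_a-\theta_b)|=\lambda,\qquad(\theta_a-\theta_b)(\|D\|-|D_{ab}|)=0\ \text{ for all }a,b.\tag{7}$$

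Let $\Gamma$ be the set of pairs $(\theta,D)$ satisfying one of these alternatives, with $\theta$ taken modulo a common constant. Put $M=\binom K2$. We show that $\Gamma$ is covered by finitely many manifolds of dimension at most $M-1$.

The part $D=0$ has dimension $K-1\le M-1$. In (7), suppose $\theta$ takes $j\ge2$ distinct values, and fix the resulting ordered partition of the groups. The first equation defines a manifold of dimension $j-2$, since its left side has a positive derivative in each gap between consecutive values. At least $j$ pairs have $\theta_a\ne\theta_b$, because $K\ge3$. These pairs have equal $|D_{ab}|$, which confines $D$ to finitely many subspaces of dimension at most $M-j+1$. The total dimension is at most $M-1$.

Fix a frame with $S=[K]$, and let $D(\theta;f)$ be the disparity of the shift rule $\theta$. Let $\mathcal B$ be the set of populations for which $(\theta,D(\theta;f))\in\Gamma$ for some $\theta$ with all $|\theta_d-\vartheta_d|\le\rho$. This set is closed.

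Populations with polynomial $q_a$ are dense. Apply Lemma 2 to one of them with all $\varphi_e=1$. The base rates do not change, so $\Gamma$ does not change, and $D(\theta;f^h)=D(\theta;f)+h$. Thus $f^h\in\mathcal B$ only if $h$ lies in the image of $\Gamma$ under the Lipschitz map $(\theta,D)\mapsto D-D(\theta;f)$. This image has measure zero in $\mathbb R^M$. So $\mathcal B$ has empty interior, and the union over all frames proves the theorem. ∎

### F. Proof of Theorem 3

We use the following fact [18, Ch. 6]: a real Lipschitz function on an open subset of a separable Banach space is Gâteaux differentiable on a dense set.

Fix a frame and distinct $a,b,c\in S$. Let $\mathcal B$ be the set of populations under consideration that have an optimal ordering crossing the frame with $|D_{ab}|=\|D\|$. This set is relatively closed. For finite $\lambda$ this follows from joint continuity. For URF with $\lambda=\infty$, note also that the set of feasible paths does not depend on the population. It suffices to show that $\mathcal B$ has empty interior, so suppose otherwise.

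**Step 1: a family inside $\mathcal B$.** Choose an interior point in which each $q_d$ is a polynomial plus a $(k+1)$-fold integral of a small nondecreasing jump function. Let the jumps lie exactly at the rationals of $T\setminus T_d$. Such populations are dense, and each $q_d$ is a polynomial on $T_d$.

Apply Lemma 2 with $\varphi_e=1/r_e'>0$. Take $h_e=\tau$ on the three pairs $(a,b),(b,c),(c,a)$, and $h_e=0$ otherwise. Add a second perturbation $\zeta=(\zeta_d)$ from the following separable Banach space $\mathcal Z$ of $C^{k+1}$ functions.

- For URF, add $\zeta_d$ to the quantile function $\eta_d$. Require $\zeta_d$ to vanish at $0$, at $1$ and on the quantiles corresponding to $T_d$, and require $\sum_d\pi_d\int\zeta_d=0$.
- For xAUC, add $\zeta_d$ to $q_d$. Require $\zeta_d=0$ on $T_d$ and $\int\zeta_d=\int e^y\zeta_d=0$.

In both cases the coefficients in (6) are unchanged. For all small $(\tau,\zeta)$ the resulting population lies in $\mathcal B$. Let $V(\tau,\zeta)$ be its optimal value. This function is continuous. It is also Lipschitz in $\zeta$, as one sees by keeping the path fixed for URF and the rule fixed for xAUC.

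**Step 2: the two perturbations do not interact.** We have $(\chi_e-r_e\varphi_e)'=-1$, and the three shifts $\theta_e$ sum to zero. Hence the sum of $(\chi_e-r_e\varphi_e)(\theta_e)$ over the triangle is a constant $c_0$, independent of $\theta$. Put $E(\tau)=c_0\tau+\varepsilon(h)$.

Take an optimal rule at $(\tau,\zeta)$ that crosses the frame, and apply it at $(\tau',\zeta)$. Each triangle disparity changes by $(\tau'-\tau)\varphi_e(\theta_e)$. Undo these changes with Lemma 1 in the head of the segment. The densities there do not depend on $\tau'$, so the same ladders work for all nearby $\tau'$. Since $\ell$ can be arbitrarily small,
$$V(\tau',\zeta)-E(\tau')\ge V(\tau,\zeta)-E(\tau)-o(|\tau'-\tau|).$$
A continuous function satisfying this at every point is both nondecreasing and nonincreasing. Therefore
$$V(\tau,\zeta)=V(0,\zeta)+E(\tau).\tag{8}$$

Fix a small $\zeta^*$ at which $V(0,\cdot)$ is Gâteaux differentiable. By (8), all the functions $V(\tau,\cdot)$ have the same derivative $V'$ at $\zeta^*$. For each small $\tau$, choose an optimal ordering $x^\tau$ at $(\tau,\zeta^*)$ that witnesses membership in $\mathcal B$.

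**Step 3: the orderings $x^\tau$ have only countably many rules.**

*URF.* Let $t_d(v)$ be the position of quantile $v$ of group $d$. Equation (1) gives
$$\mathrm{AUC}=\frac12+\frac1{2p(1-p)}\sum_d\pi_d\int_0^1\eta_d(v)\,(1-2t_d(v))\,dv.$$
For a fixed path, $D$ does not depend on $\zeta$. So $x^\tau$ gives an affine minorant of $V(\tau,\cdot)$ touching it at $\zeta^*$, and its linear part must be $V'$.

It follows that $t_d^\tau-t_d^0$ equals one constant, common to all groups, almost everywhere outside the quantiles of $T_d$. In both orderings these positions have infimum zero, so the constant is zero. The two rules therefore agree on the types outside the intervals $T_d$.

Their heads consist of such types and share members of group $a$, so the two rules have the same shift differences. All remaining types lie in the segment, where the shifts determine their place. Hence all $x^\tau$ have the same rule.

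*xAUC.* Fix $\tau$. Let $A'$ and $D'$ be the derivatives in $\zeta$ of the AUC and of $D$, with the rule of $x^\tau$ held fixed. Take $\delta\in\mathcal Z$ and a skew-symmetric $B$ supported on the pairs that share a band.

Change the disparities by $sB$ using Lemma 1 in disjoint windows, and apply the resulting rule at $\zeta^*+s\delta$. The modified rule converges to the original as $s\downarrow0$, so the two effects add up to an error $o(s)$. Letting $s\downarrow0$ and then $\ell\downarrow0$ gives
$$(A'-V')\delta+\sum_er_e(\theta_e)B_e\le\lambda\|D'\delta+B\|.$$
By the Hahn–Banach theorem there is a skew-symmetric $\Lambda$ with $\sum_e|\Lambda_e|\le\lambda$ such that $V'=A'-\sum_e\Lambda_eD_e'$. Moreover $\Lambda_e=r_e(\theta_e)$ for every pair sharing a band.

Write
$$\mathrm{AUC}-\sum_e\Lambda_eD_e=\sum_{i,j}w_{ij}\iint_{(i,y)\text{ precedes }(j,y')}e^yq_i(y)q_j(y')\,dy\,dy'.$$
All $w_{ij}$ are positive, because $\lambda<\lambda_0$. For a pair sharing a band, the equality $\Lambda_{ij}=r_{ij}(\theta_{ij})$ reads $w_{ij}=w_{ji}e^{-\theta_{ij}}$. The gradient with respect to $q_i$ is $\gamma_i=e^y\Phi_i+\Psi_i$, where
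$$\Phi_i(y)=\sum_jw_{ij}\int_{(j,y')\text{ after }(i,y)}q_j,\qquad\Psi_i(y)=\sum_jw_{ji}\int_{(j,y')\text{ before }(i,y)}e^{y'}q_j.$$
Inside a band with group set $S'\ni i$, and with $\theta_{ii}=0$,
$$\Phi_i'(y)=\sum_{j\in S'}w_{ij}\,q_j(y-\theta_{ij}),\qquad\Psi_i'=-e^y\Phi_i'.\tag{9}$$
Hence $\gamma_i'=e^y\Phi_i$ outside a finite set.

The functional $V'$ determines $\gamma_i$ on $T\setminus T_i$ up to a combination of $1$ and $e^y$. So on that set, apart from finitely many points, $\Phi_i$ is independent of $\tau$ up to an additive constant. This has two consequences.

First, since the weights are positive, $\Phi_i$ jumps exactly at the interior values of $y$ at which group $i$ pauses while others move. None of these values lies in $T_i$. They therefore form a finite set independent of $\tau$.

Second, $q_j^{(k)}$ has corners exactly at the rationals outside $T_j$, and all these corners are convex. They cannot cancel in (9). Any pair $i,j$ sharing a band does so on some stretch avoiding $T_i$ and $T_j$: use the head if both lie in $S$, and any shared band otherwise. Thus $\Phi_i^{(k+1)}$ has corners at infinitely many points of $\mathbb Q+\theta_{ij}$ outside $T_i$. Its corners for $\tau=0$ form a countable set. So $\theta_{ij}$ lies in a countable set independent of $\tau$.

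By Theorem 1, the rule is a polygonal curve with finitely many vertices. At a vertex, a group missing from one of the two adjacent bands is at a pause value or at an endpoint of $T$. A group present in both differs from such a group by some $\theta_{ij}$. All vertices therefore lie in a fixed countable set, which proves the claim.

**Step 4: contradiction.** Infinitely many $\tau$ share one rule, with shifts $\theta$. For these $\tau$, each triangle disparity $D_e$ is affine in $\tau$ with slope $\varphi_e(\theta_e)>0$. If $\lambda=\infty$, this contradicts $D=0$. So let $\lambda<\infty$.

Suppose the three shifts are not all zero. Then $\theta_e>0>\theta_{e'}$ for two pairs of the triangle. Optimality and Lemma 1 force $D_e=\|D\|$, since otherwise raising $D_e$ would gain AUC with no further penalty. Likewise $D_{e'}=-\|D\|$. Thus $D_e+D_{e'}=0$ for infinitely many $\tau$, although this sum has positive slope.

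Suppose instead that all three shifts vanish. Then the three rates vanish, so the AUC of the common rule changes with $\tau$ exactly as $E(\tau)$ does. By (8), $\|D\|$ is the same for all these $\tau$. But $|D_{ab}|=\|D\|$, and $D_{ab}$ has positive slope. This is again a contradiction. ∎

### G. Proof of Corollary 1

For URF, combine Proposition 1 with Theorems 1 and 3 at $\lambda=\infty$.

For xAUC, fix a homogeneous population $f^*$ and $0<\lambda<\lambda_0(f^*)$. We show that near $f^*$, every maximizer of $J_\lambda$ has $D=0$. At $f^*$ the unique optimum is the diagonal $x_a(t)=t$. By compactness, optima of populations tending to $f^*$ converge uniformly to it. Their disparities and exchange rates therefore tend to zero.

Fix a window of length $\ell\le1/C$ with $C\ell<\lambda/4$, and fix ladders for the diagonal inside it. These are $\mu$-ladders for all nearby paths, with a common $\mu>0$. For populations close enough to $f^*$, Lemma 1 with $B=-D$ costs at most $\lambda\|D\|/2$ in AUC and removes the penalty $\lambda\|D\|$. Hence $D=0$.

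By Proposition 1, near $f^*$ the best scoring functions with exact parity are exactly the orderings maximizing $J_\lambda$. Theorems 1 and 3 apply to them. Countably many such neighborhoods cover the homogeneous populations, and we take their union.

In both cases a position determines its band, which leaves at most two possible groups. This gives the entropy bound. Finally, as the population tends to a homogeneous one, the optimum tends to the diagonal. Some $x_a$ is constant on each band, so every band has length at most $2\max_{a,t}|x_a(t)-t|$. This tends to zero, so the number of bands tends to infinity. ∎
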